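# The split common fixed point problem for infinite families of demicontractive mappings: viscosity iteration with memory and on infinite networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hanjing and Suantai proved strong convergence of a viscosity algorithm for a consistent split common fixed point problem with three infinite families of demicontractive mappings satisfying the demiclosedness principle. We extend their theorem to schemes in which each step starts from an arbitrary convex combination of earlier outputs. Under a step-size bound and an accessibility condition weaker than their condition on the weights, we characterize the viscosity parameters that give strong convergence for all such problems. We also give a recursive choice of these parameters that works whenever some choice does. Three consequences follow. If one vector is stored for each mapping, it is necessary and sufficient that the weights of each mapping have a divergent sum. A decentralized version converges on every strongly connected countable network, with unbounded delays, provided old messages are eventually replaced. For plain neighbor averaging with one viscosity node, suitable parameters exist exactly when the random walk of the network is recurrent.

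**MSC:** 47H09; 47J25; 60J10; 68W15

**Keywords:** Split common fixed point problem; Demicontractive mappings; Viscosity approximation; Asynchronous iteration; Recurrent Markov chain

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be bounded and linear. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the *split feasibility problem* of Censor and Elfving [1] asks for

$$v\in C\quad\text{with}\quad Av\in Q.\tag{1}$$

Censor and Segal [2] replaced the two sets by fixed point sets. Their *split common fixed point problem* asks for

$$v\in F(U)\quad\text{with}\quad Av\in F(S).\tag{2}$$

Moudafi [3] gave a weakly convergent method for (2) with demicontractive $U$ and $S$. Eslamian and Eslamian [4] obtained strong convergence for two linear operators and finite families of quasi-nonexpansive mappings.

Hanjing and Suantai [5] passed to infinite demicontractive families. They sought a point of

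$$\Gamma=\Big\{v\in\bigcap_{i=1}^\infty F(U_i):\ A_1v\in\bigcap_{i=1}^\infty F(S_i),\ A_2v\in\bigcap_{i=1}^\infty F(T_i)\Big\}\tag{3}$$

by means of the algorithm

$$\begin{cases}u_n=x_n+\sum_{i=1}^n\alpha_{n,i}\delta_nA_1^*(S_i-I)A_1x_n,\\ v_n=u_n+\sum_{i=1}^n\beta_{n,i}\theta_nA_2^*(T_i-I)A_2u_n,\\ y_n=v_n+\sum_{i=1}^n\gamma_{n,i}\tau_n(U_i-I)v_n,\\ x_{n+1}=\sigma_nf(y_n)+(I-\sigma_nB)y_n,\end{cases}\tag{4}$$

where $f$ is a contraction and $B$ is strongly positive. Their Theorem 3.4 gives $x_n\to x^*=P_\Gamma(f+I-B)x^*$. Besides demiclosedness and bounds on the constants and step sizes, it assumes

- (C2) $\liminf_n\alpha_{n,i}$, $\liminf_n\beta_{n,i}$ and $\liminf_n\gamma_{n,i}$ are positive for every $i$;
- (C3) $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$.

Thus every mapping must be evaluated at every late iteration, and the results must be combined in one place.

Several results relax parts of this requirement. Viscosity and hybrid steepest descent methods are known for general sequences of quasi-nonexpansive mappings, and for controls that return to each mapping with bounded gaps [6–8]. Recently, Sulaver allowed relaxation parameters that vanish more slowly than $\sigma_n$ for one pair of demicontractive mappings [9], and variable $W$-mapping weights for countable nonexpansive families [10].

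The much weaker condition $\sum_n\alpha_{n,i}=\infty$ is known for block-iterative projections in finite dimensions [11]. In infinite dimensions, an unrestricted product of three orthogonal projections can diverge in norm [12]. Dykstra's algorithm tolerates unrestricted orders but needs metric projections [13]. Shrinking projection methods [14] can also accommodate such orders, at the price of a projection problem with more and more constraints.

Distributed methods for common fixed points have been studied on finite networks [15–17]. Mann's iteration with means of all earlier iterates [18] has been studied for the special class of *concentrating* matrices [19].

**Question.** Suppose that the steps of (4) are carried out by different processors, possibly infinitely many, and start from averages of earlier and possibly outdated results. Which viscosity parameters still give strong convergence to $x^*$?

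We answer this under a step-size bound (D1) and an accessibility condition (D2), which weakens (C2). The answer is given by one scalar recursion (Theorem 3.4), and it contains [5, Theorem 3.4]. Theorem 3.5 computes suitable parameters during the run whenever any exist.

We then obtain two algorithms for (3) that need neither (C2) nor a prescribed sequence $\{\sigma_n\}$. The first stores one vector per mapping and converges under the condition of [11], so the mappings may be used one at a time in any order in which each recurs (Theorem 3.6). The second runs on any strongly connected countable network with unbounded delays (Theorem 3.7). Sections 4 and 5 treat Mann means and plain neighbor averaging, for which (C3) is in general insufficient. As far as we know, these results are not covered by the works above.

## 2 Preliminaries

We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, $F(T)$ for the fixed point set of $T$, and $P_C$ for the metric projection onto $C$. We put $\mathbb N=\{1,2,\dots\}$.

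**Definition 2.1** Let $H$ be a real Hilbert space and $T:H\to H$.

(i) $T$ is *$k$-demicontractive*, where $0\le k<1$, if $F(T)\ne\emptyset$ and
$$\|Tx-p\|^2\le\|x-p\|^2+k\|Tx-x\|^2\quad(x\in H,\ p\in F(T)).$$
Equivalently, $2\langle x-p,Tx-x\rangle\le-(1-k)\|Tx-x\|^2$.

(ii) $T-I$ is *demiclosed at zero* if $x_n\rightharpoonup p$ and $Tx_n-x_n\to0$ imply $p\in F(T)$.

For each $x$, the last inequality in (i) defines a closed convex set of points $p$. The intersection of these sets is $F(T)$, as the choice $x=p$ shows. Hence $\Gamma$ is closed and convex.

To shorten formulas, put
$$T_{1,i}=S_i,\quad T_{2,i}=T_i,\quad T_{3,i}=U_i,\quad A_3=I,\quad J=\{1,2,3\}\times\mathbb N.$$
The following hypotheses on the *data* are in force throughout.

- (H1) $A_1,A_2:H_1\to H_2$ are bounded and linear. Each $T_{l,i}$ is $k_{l,i}$-demicontractive, each $T_{l,i}-I$ is demiclosed at zero, and $\Gamma\neq\emptyset$.
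- (H2) $f:H_1\to H_1$ is a $\rho$-contraction. The operator $B$ on $H_1$ is linear and self-adjoint, $\|B\|\le1$, and $\langle Bx,x\rangle\ge\xi\|x\|^2$, where $\rho<\xi\le1$.

Put $c=(\xi-\rho)/2\in(0,\frac12]$ and $\Phi_\sigma=\sigma f+I-\sigma B$.

**Lemma 2.2** ([20]) *For $0\le\sigma\le1$ we have $\|I-\sigma B\|\le1-\sigma\xi$. Consequently, $\Phi_\sigma$ is $(1-c\sigma)$-Lipschitzian.*

So $P_\Gamma\Phi_1$ has a unique fixed point $x^*$. With $g=f(x^*)-Bx^*$, it satisfies

$$\langle g,p-x^*\rangle\le0\quad(p\in\Gamma).\tag{5}$$

We use the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$. If $z=\sum_jw_jx_j$ is a countable convex combination of a bounded family, we also have

$$\|z-p\|^2=\sum_jw_j\big(\|x_j-p\|^2-\|x_j-z\|^2\big).\tag{6}$$

A stochastic matrix $(p_{ij})_{i,j\in\mathbb N}$ is *irreducible* if the directed graph of its positive entries is strongly connected. Let $\{Y_t\}$ be its Markov chain and let $\tau=\inf\{t\ge1:Y_t=1\}$. For the chain started at $1$, put
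$$\varphi_n=\mathbb P\{\tau=n\},\qquad t_n=\mathbb P\{\tau\ge n\},\qquad u_n=\mathbb P\{Y_n=1\}.$$
The chain is *recurrent* if $t_n\to0$, and *transient* otherwise. A recurrent chain is *positive recurrent* if $\sum_nt_n<\infty$, and *null recurrent* otherwise.

**Lemma 2.3** ([21, Chapters XIII and XV]) *Let $(p_{ij})$ be irreducible.*

(i) *The solution of $\psi_n=b_n+\sum_{k=1}^{n-1}\varphi_k\psi_{n-k}$, $n\ge1$, is $\psi_n=\sum_{j=1}^nb_ju_{n-j}$.*

(ii) *If the chain is recurrent, then $\tau<\infty$ almost surely from every initial state.*

(iii) *If it is null recurrent, then $u_n\to0$. If it is positive recurrent and aperiodic, then $\{u_n\}$ converges.*

## 3 Results and discussion

The first lemma is a variant of [5, Lemma 3.2] with individual constants.

**Lemma 3.1** *Let $l\in\{1,2,3\}$. Let $a_i\ge0$, with finitely many nonzero, satisfy $\|A_l\|^2\sum_ia_i/(1-k_{l,i})\le\theta<1$. For $z\in H_1$ put*
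$$r_i=(T_{l,i}-I)A_lz,\qquad z'=z+\sum_ia_iA_l^*r_i,\qquad E=\sum_ia_i(1-k_{l,i})\|r_i\|^2.$$
*Then $\|z'-z\|^2\le\theta E$ and $\|z'-x^*\|^2\le\|z-x^*\|^2-(1-\theta)E$.*

*Proof* The Cauchy–Schwarz inequality gives $\|z'-z\|^2\le\|A_l\|^2(\sum_ia_i\|r_i\|)^2\le\theta E$. By Definition 2.1(i),
$$2\langle z-x^*,z'-z\rangle=2\sum_ia_i\langle A_lz-A_lx^*,r_i\rangle\le-E.$$
Now expand $\|(z-x^*)+(z'-z)\|^2$. □

We next describe the general algorithm. A *scheme* consists of:

- a countable set of *sites* $s$, each with a *time* $|s|\in\{0,1,2,\dots\}$;
- for $|s|\ge1$, a probability vector $w(s,\cdot)$ carried by the sites of smaller time;
- for $|s|\ge1$, numbers $a_{l,i}(s)\ge0$, $(l,i)\in J$, of which finitely many are nonzero;
- an infinite set $\Omega$ of sites of positive time, containing finitely many sites of each time;
- numbers $\sigma(s)\in[0,1]$ that vanish outside $\Omega$.

A site is one execution of the steps of (4), for instance by one processor at one moment. A limit *along $\Omega$* is taken as $|s|\to\infty$ with $s\in\Omega$.

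Given a bounded family of initial points $x_s\in H_1$, $|s|=0$, define for $|s|\ge1$

$$\begin{cases}z_s^0=\sum_{s'}w(s,s')x_{s'},\\ z_s^l=z_s^{l-1}+\sum_ia_{l,i}(s)A_l^*(T_{l,i}-I)A_lz_s^{l-1},\quad l=1,2,3,\\ x_s=\sigma(s)f(z_s^3)+(I-\sigma(s)B)z_s^3.\end{cases}\tag{7}$$

For $|s|=0$ we set $w(s,s)=1$ and $a_{l,i}(s)=0$, so that (7) holds trivially.

Write $W\phi(s)=\sum_{s'}w(s,s')\phi(s')$. Let $X_0,X_1,\dots$ be the Markov chain on the sites with transition probabilities $w$, and let $\mathbb P_s$ and $\mathbb E_s$ refer to $X_0=s$. We call it the *backward walk*. Its time decreases strictly until it reaches zero. The walk is used only in the analysis; algorithm (7) is deterministic.

Define

$$q(s)=1\quad(|s|=0),\qquad q(s)=e^{-\sigma(s)}Wq(s)\quad(|s|\ge1).\tag{8}$$

Equivalently, $q(s)=\mathbb E_s\exp(-\sum_{t\ge0}\sigma(X_t))$. We consider the following conditions.

- (D1) There is $\theta<1$ such that $\|A_l\|^2\sum_ia_{l,i}(s)/(1-k_{l,i})\le\theta$ for all $l$ and $s$.
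- (D2) For every $(l,i)\in J$ there are an integer $L\ge0$ and $\eta>0$ such that, for all but finitely many $s\in\Omega$,
$$\mathbb P_s\{a_{l,i}(X_t)\ge\eta\text{ for some }t\le L\}\ge\eta.$$
- (D3) $\sigma(s)\to0$ and $q(s)\to0$ along $\Omega$.

In (D2), the numbers $L$ and $\eta$ may depend on the mapping. Moreover, $L$ counts steps of the walk, and one step may go back arbitrarily far in time.

Put
$$E(s)=\sum_{(l,i)\in J}a_{l,i}(s)(1-k_{l,i})\|(T_{l,i}-I)A_lz_s^{l-1}\|^2,$$
$$d(s,s')=(1-\theta)E(s)+\|x_{s'}-z_s^0\|^2,\qquad D(s)=\mathbb E_s\sum_{t=0}^\infty4^{-t}d(X_t,X_{t+1}),$$
$$V(s)=\|x_s-x^*\|^2+\tfrac14D(s),\qquad h(s)=2\langle g,x_s-x^*\rangle.$$
The term $D(s)$ records the residuals and disagreements at all sites that contribute to $x_s$. Including it in $V$ lets us avoid summing over the processors with an invariant probability vector, which an infinite network need not have.

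**Lemma 3.2** *Assume* (D1). *The points in* (7) *are well defined and uniformly bounded, the functions $D$, $V$, $h$ are bounded, and*

$$V(s)\le(1-c\sigma(s))WV(s)+\sigma(s)h(s)-\tfrac14D(s).\tag{9}$$

*Moreover, there is a constant $M$ such that any two of the points $x_s,z_s^0,\dots,z_s^3,x_{s'}$ are at distance at most*

$$M\big(\sigma(s)+\sqrt{d(s,s')}\big).\tag{10}$$

*Proof* Choose $R\ge\|g\|/c$ with $\|x_s-x^*\|\le R$ for $|s|=0$. Suppose that this bound holds at all times smaller than $|s|$. Then $z_s^0$ is well defined, and Lemma 3.1 gives $\|z_s^l-x^*\|\le R$ for all $l$. Since
$$x_s-x^*=\Phi_{\sigma(s)}z_s^3-\Phi_{\sigma(s)}x^*+\sigma(s)g,$$
Lemma 2.2 yields $\|x_s-x^*\|\le(1-c\sigma(s))R+\sigma(s)\|g\|\le R$. By induction, all the points are bounded. Lemma 3.1 also gives $(1-\theta)E(s)\le R^2$. Thus $d\le5R^2$, and $D$, $V$, $h$ are bounded.

Put $b(s)=\|x_s-x^*\|^2$ and $\bar d(s)=\sum_{s'}w(s,s')d(s,s')$. The same decomposition of $x_s-x^*$, followed by Lemma 3.1 and (6), gives
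$$\begin{aligned}b(s)&\le(1-c\sigma(s))\|z_s^3-x^*\|^2+\sigma(s)h(s)\\&\le(1-c\sigma(s))\big(Wb(s)-\bar d(s)\big)+\sigma(s)h(s).\end{aligned}$$
By the Markov property, $\bar d=D-\frac14WD$. Using $1-c\sigma\ge\frac12$ twice, we obtain
$$b+\tfrac12D\le(1-c\sigma)Wb+\tfrac18WD+\sigma h\le(1-c\sigma)W\big(b+\tfrac14D\big)+\sigma h.$$
This is (9).

Finally, (10) follows from the relations $\|z_s^l-z_s^{l-1}\|^2\le\theta E(s)$, $\|x_{s'}-z_s^0\|^2\le d(s,s')$ and $\|x_s-z_s^3\|=\sigma(s)\|f(z_s^3)-Bz_s^3\|$. □

**Lemma 3.3** *Assume* (D1)–(D3). *Let $s_j\in\Omega$ satisfy $|s_j|\to\infty$, $D(s_j)=O(\sigma(s_j))$ and $x_{s_j}\rightharpoonup p$. Then $p\in\Gamma$.*

*Proof* Fix $(l,i)\in J$, and take $L$ and $\eta$ from (D2). Put
$$Z_1=\sum_{t=0}^Ld(X_t,X_{t+1}),\qquad Z_2=\sum_{t=0}^L\sigma(X_t).$$
Then $\mathbb E_{s_j}Z_1\le4^LD(s_j)=O(\sigma(s_j))$.

Let $N\in\mathbb N$. On the event $\{|X_L|\le N\}$ we have $\sum_{t\ge0}\sigma(X_t)\le L+N$. This event therefore has $\mathbb P_{s_j}$-probability at most $e^{L+N}q(s_j)$, and
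$$\mathbb E_{s_j}Z_2\le(L+1)\Big(\sup_{|s|>N}\sigma(s)+e^{L+N}q(s_j)\Big).$$
Letting $j\to\infty$ and then $N\to\infty$, we get $\mathbb E_{s_j}Z_2\to0$ from (D3).

By Markov's inequality, each of the two events $\{Z_m>3\mathbb E_{s_j}Z_m/\eta\}$, $m=1,2$, has probability at most $\eta/3$. For large $j$, the event in (D2) has probability at least $\eta$, so it contains a path from $s_j$ that lies in neither of them. Choose such a path. Let $s_j'$ be one of its sites $X_0,\dots,X_L$ with $a_{l,i}(s_j')\ge\eta$.

On the chosen paths, $Z_1=O(\sigma(s_j))\to0$ and $Z_2\to0$. Applying (10) at most $L+1$ times gives $x_{s_j}-z_{s_j'}^{l-1}\to0$. Hence $A_lz_{s_j'}^{l-1}\rightharpoonup A_lp$. Also,

$$a_{l,i}(s_j')(1-k_{l,i})\|(T_{l,i}-I)A_lz_{s_j'}^{l-1}\|^2\le E(s_j')=O(\sigma(s_j)),\tag{11}$$

so this residual tends to zero. Demiclosedness gives $A_lp\in F(T_{l,i})$. Since $(l,i)$ was arbitrary, $p\in\Gamma$. □

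We can now prove the main theorem. The phrase *for all data* means for all data satisfying (H1), (H2) and (D1), and all bounded initial families.

**Theorem 3.4** *Assume* (H1), (H2) *and* (D1), *and let $\{x_s\}$ be generated by* (7).

(a) *If* (D2) *and* (D3) *hold, then for every $\varepsilon>0$ there is $K$ such that*

$$\|x_s-x^*\|^2\le\varepsilon+Kq(s)^c\quad\text{for every site }s.\tag{12}$$

*In particular, $x_s$ converges strongly to $x^*=P_\Gamma(f+I-B)x^*$ along $\Omega$, and along every sequence of sites on which $q$ tends to zero.*

(b) *Conversely, if $x_s\to x^*$ along $\Omega$ for all data, then* (D3) *holds.*

*Proof* (a) Fix $\varepsilon>0$. We claim that there is $N$ such that

$$\sigma(s)h(s)-\tfrac14D(s)\le c\varepsilon\sigma(s)\quad\text{whenever }|s|>N.\tag{13}$$

Otherwise the inequality fails at sites $s_j$ with $|s_j|\to\infty$. At these sites $\sigma(s_j)>0$, so $s_j\in\Omega$. Furthermore, $h(s_j)>c\varepsilon$ and $D(s_j)<4\sigma(s_j)h(s_j)=O(\sigma(s_j))$. Pass to a subsequence with $x_{s_j}\rightharpoonup p$. Lemma 3.3 gives $p\in\Gamma$, and (5) gives $\lim_jh(s_j)=2\langle g,p-x^*\rangle\le0$. This contradiction proves the claim.

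By (9) and (13),
$$V(s)-\varepsilon\le(1-c\sigma(s))\,W(V-\varepsilon)(s)\quad(|s|>N).$$
On the other hand, (8) and the concavity of $t\mapsto t^c$ give
$$q^c=e^{-c\sigma}(Wq)^c\ge(1-c\sigma)W(q^c).$$
Put $K=e^N\sup V$. For $|s|\le N$ we have $q(s)\ge e^{-N}$, and hence $V(s)-\varepsilon\le Kq(s)^c$. The two displayed inequalities extend this bound to all sites by induction on time. This proves (12).

(b) Take $H_1=H_2=\mathbb R$, $A_1=A_2=0$, $S_i=T_i=B=I$, and all initial points equal to $1$. We use two choices of $U_i$ and $f$. Both have $k_{l,i}=0$, so both satisfy (D1), because (D1) for the given data implies $\sum_ia_{3,i}(s)\le\theta$.

First let $U_i=I$ and $f=I/2$. Then $x^*=0$ and $x_s=(1-\sigma(s)/2)z_s^0$. Since $1-t/2\ge e^{-t}$ on $[0,1]$, induction gives $x_s\ge q(s)$.

Next let $U_i=0$ and $f\equiv1$. Then $\Gamma=\{0\}$ and
$$x_s=\sigma(s)+(1-\sigma(s))\Big(1-\sum_ia_{3,i}(s)\Big)z_s^0.$$
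All the iterates are nonnegative, so $x_s\ge\sigma(s)$.

Convergence to $x^*=0$ in these two problems therefore implies (D3). □

A processor may know too little about the rest of the scheme to choose $\sigma$ in advance. The next rule requires only that one extra number be averaged together with the vectors. Put $r(s)=1$ for $|s|=0$, and for $|s|\ge1$ put

$$\begin{cases}r(s)=\sigma(s)=\dfrac{Wr(s)}{1+Wr(s)},&s\in\Omega,\\[2mm] r(s)=Wr(s),\quad\sigma(s)=0,&s\notin\Omega.\end{cases}\tag{14}$$

Let $X^+$ be the first of the sites $X_1,X_2,\dots$ that belongs to $\Omega$ or has time zero. Call a sequence of sites $\{s_j\}$ *fresh* if $\mathbb P_{s_j}\{|X^+|\le m\}\to0$ for every $m$. Call $\Omega$ fresh if this holds along $\Omega$. Freshness does not depend on $\sigma$.

**Theorem 3.5** *The following are equivalent:*

(i) *some choice of $\sigma$ satisfies* (D3);

(ii) *$\Omega$ is fresh;*

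(iii) *the choice* (14) *satisfies* (D3).

*If these conditions hold together with* (D1) *and* (D2), *then* (7) *with* (14) *converges strongly to $x^*$ along every fresh sequence of sites.*

*Proof* On the event $\{|X^+|\le m\}$ we have $\sum_t\sigma(X_t)\le m+1$. Hence $\mathbb P_s\{|X^+|\le m\}\le e^{m+1}q(s)$, and (i) implies (ii). Clearly (iii) implies (i).

Assume (ii) and use (14). Then $0<r\le Wr\le1$ and $\sigma\le\frac12$. Since $r=Wr$ outside $\Omega$, induction on time gives $Wr(s)=\mathbb E_sr(X^+)$. Let $r^*$ be the upper limit of $r$ along $\Omega$. A site $X^+$ of positive time lies in $\Omega$, so every fresh sequence satisfies
$$\limsup_jr(s_j)\le\limsup_jWr(s_j)\le r^*.$$
Applied to $\Omega$ itself, this and (14) give $r^*\le r^*/(1+r^*)$. Thus $r^*=0$. So $\sigma\to0$ along $\Omega$, and $r\to0$ along every fresh sequence.

At every site we have $r=(1-\sigma)Wr$. Since $e^{-2t}\le1-t$ on $[0,\frac12]$, we also have $q^2=e^{-2\sigma}(Wq)^2\le(1-\sigma)W(q^2)$. By induction, $q^2\le r$. This proves (iii), and the last assertion follows from Theorem 3.4(a). □

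We now turn to two explicit algorithms. Fix $\theta<1$ and, for $(l,i)\in J$, put

$$R_{l,i}=I+\delta_{l,i}A_l^*(T_{l,i}-I)A_l,\qquad\text{where }\delta_{l,i}>0,\quad\delta_{l,i}\|A_l\|^2\le\theta(1-k_{l,i}).\tag{15}$$

**Theorem 3.6** *Let $\omega_j>0$, $j\in J$, have sum $1$. Let $\lambda_{n,j}\in[0,1]$, with finitely many nonzero for each $n$. Choose $x_0\in H_1$, put $y_0^j=x_0$ and $r_0^j=\sigma_0=1$, and define*

$$\begin{cases}y_n^j=(1-\lambda_{n,j})y_{n-1}^j+\lambda_{n,j}R_jx_{n-1},\\ r_n^j=(1-\lambda_{n,j})r_{n-1}^j+\lambda_{n,j}\sigma_{n-1},\\ y_n=\sum_j\omega_jy_n^j,\qquad r_n=\sum_j\omega_jr_n^j,\qquad\sigma_n=r_n/(1+r_n),\\ x_n=\sigma_nf(y_n)+(I-\sigma_nB)y_n.\end{cases}\tag{16}$$

*Then $x_n\to x^*$ for all data if and only if $\sum_n\lambda_{n,j}=\infty$ for every $j\in J$.*

*Proof* Take sites $o_n$ of time $2n$ for $n\ge0$, and sites $(n,j)$ of time $2n-1$ for $n\ge1$ and $j\in J$. Put $\Omega=\{o_n:n\ge1\}$.

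At $(n,j)$, let $w((n,j),o_{n-1})=1$, and let $a_j=\delta_j$ be the only nonzero coefficient. At $o_n$, let all the coefficients $a_j$ vanish, put
$$w(o_n,(m,j))=\omega_j\lambda_{m,j}\prod_{k=m+1}^n(1-\lambda_{k,j})\quad(1\le m\le n),$$
and give the remaining mass to $o_0$. Unrolling the first two lines of (16) shows that (16) is (7) with (14), where $x_{o_n}=x_n$. Condition (D1) follows from (15). For $1\le m\le n$,
$$\mathbb P_{o_n}\{|X^+|\le2m-2\}=\sum_j\omega_j\prod_{k=m+1}^n(1-\lambda_{k,j}).$$

If all the series diverge, this tends to zero by dominated convergence, so $\Omega$ is fresh. Moreover, the first step from $o_n$ leads to a site of the form $(m,j)$ with probability $\omega_j(1-\prod_{k\le n}(1-\lambda_{k,j}))\to\omega_j$. Thus (D2) holds with $L=1$, and Theorem 3.5 applies.

If the series for some $j$ converges, choose $m\ge1$ with $\sum_{k>m}\lambda_{k,j}\le\frac12$. The displayed probability is then at least $\omega_j/2$, so $\Omega$ is not fresh. By Theorems 3.5 and 3.4(b), convergence fails for some data. □

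Each iteration of (16) is a finite computation, since
$$y_n=y_{n-1}+\sum_j\omega_j\lambda_{n,j}(R_jx_{n-1}-y_{n-1}^j),$$
and similarly for $r_n$. In particular, one may evaluate a single mapping per iteration, in any order in which each mapping occurs infinitely often. There is no need to skip evaluations in order to restore a regular order.

In the second algorithm, node $i\in\mathbb N$ uses only its own mappings $S_i,T_i,U_i$, through
$$G_i=R_{3,i}R_{2,i}R_{1,i}.$$
Only node $1$ knows $f$ and $B$. Node $i$ hears node $j$ when $p_{ij}>0$, and at time $n$ it holds the state that node $j$ had at time $\nu_{ij}(n)$.

**Theorem 3.7** *Let $(p_{ij})$ be any irreducible stochastic matrix on $\mathbb N$. Let $\nu_{ij}(n)\in\{0,\dots,n-1\}$ satisfy $\lim_n\nu_{ij}(n)=\infty$ whenever $p_{ij}>0$. Let $\{x_0^i\}$ be bounded and put $m_0^i=r_0^i=1$. Writing $\nu=\nu_{ij}(n)$ inside the sums, define*

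$$\begin{cases}\mu_n^i=\sum_jp_{ij}m_\nu^j,\qquad(z_n^i,\bar r_n^i)=\dfrac1{\mu_n^i}\sum_jp_{ij}m_\nu^j\,(x_\nu^j,r_\nu^j),\\[2mm] m_n^i=\mu_n^i/2,\qquad r_n^i=\bar r_n^i,\qquad x_n^i=G_iz_n^i\qquad(i\ne1),\\[1mm] m_n^1=1,\qquad r_n^1=\dfrac{\bar r_n^1}{1+\bar r_n^1},\qquad x_n^1=\Phi_{r_n^1}(G_1z_n^1).\end{cases}\tag{17}$$

*Then $x_n^i\to x^*$ for every $i\in\mathbb N$.*

*Proof* We have $0<m_n^i\le1$. Algorithm (17) is (7) with (14) for the sites $(n,i)$ of time $n$, the set $\Omega=\{(n,1):n\ge1\}$, and the weights
$$w\big((n,i),(\nu_{ij}(n),j)\big)=p_{ij}m^j_{\nu_{ij}(n)}/\mu_n^i.$$
The nonzero coefficients at $(n,i)$ are $a_{l,i}=\delta_{l,i}$, $l=1,2,3$, so (D1) holds.

We first find the limits of the weights. Let $\tau_0=\inf\{t\ge0:Y_t=1\}$. Let $m^i$ be the expectation of $2^{-\tau_0}$ for the chain $Y$ started at $i$, where $2^{-\infty}=0$, and put $\mu^i=\sum_jp_{ij}m^j$. Irreducibility gives $m^i>0$. Also $m^1=1$, and $m^i=\mu^i/2$ for $i\ne1$. Put
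$$\Delta=\sup_i\limsup_n|m_n^i-m^i|\le1.$$
Since $\nu_{ij}(n)\to\infty$, the reverse Fatou lemma applied to the recursion for $m_n^i$ gives $\Delta\le\Delta/2$. Hence $m_n^i\to m^i$, and $\mu_n^i\to\mu^i$ by dominated convergence.

Fix nodes $i=i_0,i_1,\dots,i_k$ with all $p_{i_{t-1}i_t}>0$. Suppose that the backward walk from $(n,i)$ passes through them in this order. Its successive times are obtained by composing finitely many of the functions $\nu$, so they all tend to infinity with $n$. The probability of this path therefore tends to

$$\prod_{t=1}^k\frac{p_{i_{t-1}i_t}\,m^{i_t}}{\mu^{i_{t-1}}}>0.\tag{18}$$

There is such a path from node $1$ to every node, so (D2) holds.

Now consider the paths from $i$ with $k\ge1$, $i_k=1$ and $i_1,\dots,i_{k-1}\ne1$. For these, (18) equals
$$\frac{2^{-(k-1)}}{\mu^i}\prod_{t=1}^kp_{i_{t-1}i_t}.$$
The sum over all such paths is $\sum_jp_{ij}m^j/\mu^i=1$. Given $\varepsilon>0$, finitely many of them thus have total probability greater than $1-\varepsilon$ for all large $n$. On each of them $X^+$ is the last site, whose time tends to infinity. So $\{(n,i)\}_n$ is fresh for every $i$, including $i=1$. Theorem 3.5 completes the proof. □

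Irreducibility cannot be omitted. If no path leads from $i$ to $j$, then $x_n^i$ does not depend on the mappings of node $j$, whereas $x^*$ in general does.

Finally, we recover the theorem of Hanjing and Suantai.

**Corollary 3.8** *In* (4), *put $a_{1,i}(n)=\alpha_{n,i}\delta_n$, $a_{2,i}(n)=\beta_{n,i}\theta_n$ and $a_{3,i}(n)=\gamma_{n,i}\tau_n$, with value zero for $i>n$. Suppose that these numbers are nonnegative and satisfy* (D1), *that $\sigma_n\in[0,1]$, and that for every $(l,i)$ there is $L$ with*
$$\liminf_n\max_{n-L\le m\le n}a_{l,i}(m)>0.$$
*Then $x_n\to x^*$ for all data if and only if* (C3) *holds.*

*Proof* Take the sites $0,1,2,\dots$ with $w(n,n-1)=1$ and $\Omega=\mathbb N$. Then (7) is (4) up to a shift of the index, (D2) holds, and $q(n)=\exp(-\sum_{m\le n}\sigma_m)$. Apply Theorem 3.4. □

**Remark 3.9** The hypotheses of [5, Theorem 3.4] imply those of Corollary 3.8 with $L=0$. In that setting, (14) produces the classical choice $\sigma_n=1/(n+1)$. The use of $\xi>\rho$ in place of $\xi>2\rho$ is standard [20].

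The lower bound on $a_{l,i}(X_t)$ in (D2) was used only in (11). In Theorem 3.4(a) it may therefore be replaced by numbers $\eta(s)>0$ with $\sigma(s)/\eta(s)\to0$ along $\Omega$, while the lower bound on the probability stays fixed. This is the pointwise ratio condition of [9].

**Remark 3.10** Several ingredients come from earlier work. The subsequence argument for (13) follows Maingé [22], in a form close to [9, Lemma 2.2]. Identity (6) is a standard tool for constrained consensus [15]. Averaging one stored output per mapping is the device of [23, 24] in convex minimization. The delay model in Theorem 3.7 is the totally asynchronous model of [25]. Weighting messages by an auxiliary scalar recalls push-sum [26]; here the scalar produces a Doob transform that drives the backward walk to node $1$.

## 4 Applications

### 4.1 Mann's mean value iteration

Let $(w_{n,m})_{0\le m<n}$ be nonnegative with row sums $1$. Consider (7) on the sites $0,1,2,\dots$, with $\Omega=\mathbb N$ and
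$$z_n^0=\sum_{m<n}w_{n,m}x_m.$$
The next result needs no concentration property of the matrix.

**Theorem 4.1** *Assume* (D1), *and $\liminf_na_{l,i}(n)>0$ for all $(l,i)\in J$.*

(i) *Parameters $\sigma_n$ giving $x_n\to x^*$ for all data exist if and only if $\lim_nw_{n,m}=0$ for every $m$. In that case* (14) *is such a choice.*

(ii) *For the arithmetic means $w_{n,m}=1/n$, convergence holds for all data if and only if $\sigma_n\to0$ and $\sum_n\sigma_n/n=\infty$.*

*Proof* Condition (D2) holds with $L=0$, and $X^+=X_1$. So (i) follows from Theorems 3.4 and 3.5.

For (ii), put $\bar q_n=\frac1n\sum_{m<n}q(m)$. Then $q(n)=e^{-\sigma_n}\bar q_n$ and
$$\bar q_{n+1}=\Big(1-\frac{1-e^{-\sigma_n}}{n+1}\Big)\bar q_n.$$
Hence $q(n)\to0$ if and only if $\sum_n\sigma_n/n=\infty$. Apply Theorem 3.4. □

### 4.2 Plain averaging on a fixed network

Let $(p_{ij})$ be irreducible. Without delays and auxiliary scalars, the natural network form of (4) is

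$$x_n^i=G_i\Big(\sum_jp_{ij}x_{n-1}^j\Big)\quad(i\ne1),\qquad x_n^1=\Phi_{\sigma_n}G_1\Big(\sum_jp_{1j}x_{n-1}^j\Big).\tag{19}$$

Call $\{\sigma_n\}\subset[0,1]$ *admissible* if $x_n^i\to x^*$ for every $i$ and for all data. Recall that $t_n$ is the tail of the return time to node $1$.

**Theorem 4.2** *An admissible sequence exists if and only if the chain is recurrent. Moreover:*

(i) *If $\sigma_n\le Ct_n$ for some $C$ and all $n$, then $\{\sigma_n\}$ is not admissible.*

(ii) *If the chain is null recurrent, $\sigma_n\to0$ and $\sigma_n/t_n\to\infty$, then $\{\sigma_n\}$ is admissible.*

(iii) *If the chain is positive recurrent and aperiodic, then $\{\sigma_n\}$ is admissible if and only if* (C3) *holds.*

*Proof* Use the sites $(n,i)$ and $\Omega=\{(n,1):n\ge1\}$. The backward walk is $X_t=(n-t,Y_t)$ for $t\le n$. Conditions (D1) and (D2) follow from (15) and irreducibility.

We have $|X^+|=\max\{n-\tau,0\}$. Thus $\Omega$ is fresh exactly when the chain is recurrent, and then $\{(n,i)\}_n$ is fresh for every $i$ by Lemma 2.3(ii). The first assertion follows from Theorems 3.4 and 3.5.

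Put $Q_n=q(n,1)$. Conditioning on the first return gives

$$e^{\sigma_n}Q_n=t_n+\sum_{k=1}^{n-1}\varphi_kQ_{n-k}.\tag{20}$$

For $i\ne1$, the number $q(n,i)$ is the expectation of $Q_{n-\tau}$ for the chain started at $i$, where $Q_m=1$ for $m\le0$. In the recurrent case, $Q_n\to0$ therefore implies $q(n,i)\to0$. By Theorem 3.4, the conditions $\sigma_n\to0$ and $Q_n\to0$ are necessary for admissibility, and in the recurrent case they are sufficient.

(i) Put $\kappa=1/(1+2C)$. If $Q_m\ge\kappa$ for all $m<n$, then (20) gives
$$e^{\sigma_n}Q_n\ge t_n+(1-t_n)\kappa=\kappa(1+2Ct_n)\ge\kappa(1+2\sigma_n)\ge\kappa e^{\sigma_n}.$$
So $Q_n\ge\kappa$ for all $n$.

(ii) Fix $\varepsilon>0$ and choose $N$ with $t_n\le\varepsilon\sigma_n$ for $n>N$. Put $\psi_n=\max\{Q_n-\varepsilon,0\}$. Since $e^{-\sigma_n}(1+\sigma_n)\le1$, (20) gives
$$\psi_n\le\mathbf 1_{\{n\le N\}}+\sum_{k=1}^{n-1}\varphi_k\psi_{n-k}.$$
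By induction and Lemma 2.3(i), $\psi_n\le\sum_{j=1}^Nu_{n-j}$ for $n\ge N$. This tends to zero by Lemma 2.3(iii). Hence $Q_n\to0$.

(iii) Necessity follows from $Q_n\ge\exp(-\sum_{m\le n}\sigma_m)$. For sufficiency, put $\epsilon_n=(e^{\sigma_n}-1)Q_n$, so that (20) reads
$$Q_n=t_n-\epsilon_n+\sum_{k=1}^{n-1}\varphi_kQ_{n-k}.$$
Summing over $n\le N$ gives $\sum_{n\le N}\epsilon_n\le\sum_nt_n<\infty$. By Lemma 2.3 and dominated convergence, $Q_n=\sum_{j\le n}(t_j-\epsilon_j)u_{n-j}$ has a limit. This limit is zero, because $\sum_n\sigma_nQ_n\le\sum_n\epsilon_n<\infty$ and $\sum_n\sigma_n=\infty$. □

## 5 An example for the main result

Identify the nodes with $\mathbb Z^d$, with node $1$ at the origin. In (19), let each node take the arithmetic mean over its $2d$ neighbors.

**Proposition 5.1** *Let $\{\sigma_n\}\subset[0,1]$ be nonincreasing with limit zero.*

(i) *For $d=1$, it is admissible if and only if $\sqrt n\,\sigma_n\to\infty$.*

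(ii) *For $d=2$, it is admissible if and only if $\sigma_n\log n\to\infty$.*

*For $d\ge3$, no sequence in $[0,1]$ is admissible.*

*Proof* The simple random walk is transient for $d\ge3$ [21], so Theorem 4.2 gives the last assertion. For $d=1$ we have $t_n\sim\sqrt{2/(\pi n)}$ [21], and for $d=2$ we have $t_n\sim\pi/\log n$ [27]. These two walks are null recurrent, and sufficiency follows from Theorem 4.2(ii).

For necessity, put $M_n=\mathbb E\min\{\tau,n\}=\sum_{j\le n}t_j$. In both cases there is $C$ with
$$nt_n\le M_n\le Cnt_{2n}.$$
Let $\tau_1,\tau_2,\dots$ be the independent lengths of the successive excursions from the origin, and put $\ell=\lfloor n/(2M_n)\rfloor$. For $0\le k\le\ell$, Markov's inequality applied to $\sum_{j\le k}\min\{\tau_j,n\}$ gives
$$\mathbb P\{\tau_1+\dots+\tau_k>n\}\le kM_n/n\le\tfrac12.$$

The events $\{\tau_1+\dots+\tau_k\le n,\ \tau_{k+1}\ge2n\}$, $0\le k\le\ell$, are disjoint, and each has probability at least $t_{2n}/2$. On each of them, the backward walk from $(2n,1)$ visits at most $\ell+1$ sites of $\Omega$, all of time at least $n$. Therefore
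$$Q_{2n}\ge\frac{(\ell+1)t_{2n}}2\,e^{-(\ell+1)\sigma_n}\ge\frac1{4C}\exp\Big(-1-\frac{\sigma_n}{2t_n}\Big).$$
Admissibility requires $Q_{2n}\to0$, and hence $\sigma_n/t_n\to\infty$. □

Thus $\sigma_n=1/n$, which satisfies (C3), is admissible for (19) on no lattice $\mathbb Z^d$. By Theorem 3.7, algorithm (17) converges on every $\mathbb Z^d$, using the same links and two additional numbers per message.

## 6 Conclusion

Under (D1) and (D2), the conclusion of [5, Theorem 3.4] holds for the general scheme (7), for all data, exactly when (D3) holds. Rule (14) achieves (D3) whenever it can be achieved. This yields strong convergence for weights with divergent sums and on arbitrary strongly connected countable networks, and it identifies recurrence as the exact requirement for plain averaging with one viscosity node.

We do not claim that (D2) is necessary, and we obtain no rate of convergence. Algorithm (16) pays for its unrestricted order by storing one vector and one number for each mapping used so far.

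## References

1. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
2. Censor, Y., Segal, A.: The split common fixed point problem for directed operators. J. Convex Anal. **16**, 587–600 (2009)
3. Moudafi, A.: The split common fixed-point problem for demicontractive mappings. Inverse Probl. **26**, 055007 (2010)
4. Eslamian, M., Eslamian, P.: Strong convergence of a split common fixed point problem. Numer. Funct. Anal. Optim. **37**, 1248–1266 (2016)
5. Hanjing, A., Suantai, S.: The split common fixed point problem for infinite families of demicontractive mappings. Fixed Point Theory Appl. **2018**, 14 (2018)
6. Hirstoaga, S.A.: Iterative selection methods for common fixed point problems. J. Math. Anal. Appl. **324**, 1020–1035 (2006)
7. Aoyama, K., Kohsaka, F.: Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**, 17 (2014)
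8. Cegielski, A.: Application of quasi-nonexpansive operators to an iterative method for variational inequality. SIAM J. Optim. **25**, 2165–2181 (2015)
9. Sulaver, E.: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454
10. Sulaver, E.: Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517
11. Aharoni, R., Censor, Y.: Block-iterative projection methods for parallel computation of solutions to convex feasibility problems. Linear Algebra Appl. **120**, 165–175 (1989)
12. Kopecká, E., Müller, V.: A product of three projections. Studia Math. **223**, 175–186 (2014)
13. Hundal, H., Deutsch, F.: Two generalizations of Dykstra's cyclic projections algorithm. Math. Program. **77**, 335–355 (1997)
14. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
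15. Nedić, A., Ozdaglar, A., Parrilo, P.A.: Constrained consensus and optimization in multi-agent networks. IEEE Trans. Autom. Control **55**, 922–938 (2010)
16. Fullmer, D., Morse, A.S.: A distributed algorithm for computing a common fixed point of a finite family of paracontractions. IEEE Trans. Autom. Control **63**, 2833–2843 (2018)
17. Li, X., Feng, G.: Distributed algorithms for computing a common fixed point of a group of nonexpansive operators. IEEE Trans. Autom. Control **66**, 2130–2145 (2021)
18. Mann, W.R.: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506–510 (1953)
19. Combettes, P.L., Pennanen, T.: Generalized Mann iterates for constructing fixed points in Hilbert spaces. J. Math. Anal. Appl. **275**, 521–536 (2002)
20. Marino, G., Xu, H.K.: A general iterative method for nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **318**, 43–52 (2006)
21. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. I, 3rd edn. Wiley, New York (1968)
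22. Maingé, P.E.: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899–912 (2008)
23. Defazio, A., Caetano, T., Domke, J.: Finito: a faster, permutable incremental gradient method for big data problems. In: Proceedings of the 31st International Conference on Machine Learning (2014)
24. Mishchenko, K., Iutzeler, F., Malick, J.: A distributed flexible delay-tolerant proximal gradient algorithm. SIAM J. Optim. **30**, 933–959 (2020)
25. Bertsekas, D.P., Tsitsiklis, J.N.: Parallel and Distributed Computation: Numerical Methods. Prentice Hall, Englewood Cliffs (1989)
26. Kempe, D., Dobra, A., Gehrke, J.: Gossip-based computation of aggregate information. In: Proceedings of the 44th IEEE Symposium on Foundations of Computer Science, pp. 482–491 (2003)
27. Dvoretzky, A., Erdős, P.: Some problems on random walk in space. In: Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, pp. 353–367 (1951)
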